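# LEAST-DISTANCES LINES BY SORTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megiddo and Tamir showed that a line minimizing the weighted sum of distances to $n$ points in the plane can be found with $O(n^2\log n)$ arithmetic operations and comparisons in the Euclidean metric, and with $O(n\log^2 n)$ in the $l_1$-metric. We give a short, self-contained proof of both bounds, for arbitrary positive weights and with no general position assumption. The algorithms are deterministic, and their only subroutine is ordinary sorting. In the rectilinear case the answer is the cheapest of $O(\log n)$ lines, each obtained from a weighted median.

**1. Introduction.** Let $P_i=(x_i,y_i)$, $i=1,\dots,n$, be points in the plane with positive weights $w_i$. The *cost* of a line $L$ is $\sum_i w_i\,d(P_i,L)$, and a line of least cost is called a *1-line median*. In location theory it is the best straight route for serving a set of customers, and in statistics it is a fit by least absolute deviations. The points may be collinear or coincident, and sets of points are counted with multiplicity. Time is measured in arithmetic operations and comparisons on real numbers. The following is the main result of Megiddo and Tamir [7].

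THEOREM. *A 1-line median can be found deterministically in $O(n^2\log n)$ time for the Euclidean metric, and in $O(n\log^2 n)$ time for the $l_1$-metric.*

The rectilinear bound is the harder one. Its proof in [7] runs a parallel sorting algorithm on keys that depend on the unknown optimal slope. Zemel [13] and Imai, Kato and Yamamoto [3] later obtained linear time by prune-and-search. We borrow the pairing step underlying that method, which is due to Megiddo [6] and Dyer [2]. We use it only to cross off given points through which no improving line can pass. The objective function is then never modified, and optimality never has to be tested.

Section 2 treats the Euclidean case. Section 3 treats the rectilinear case and ends with a comparison with the earlier proofs.

**2. The Euclidean problem.** Both of our algorithms compile a list of lines and return the cheapest. Say that a point is *settled* by a list if every line through that point costs at least as much as some line on the list. We rely on one observation:

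$(*)$ *If a list settles all the given points, then its cheapest line is optimal.*

Indeed, on a family of parallel lines $\alpha x+\beta y=\gamma$ the cost is a fixed positive multiple of $\sum_i w_i|\alpha x_i+\beta y_i-\gamma|$. This piecewise linear function of $\gamma$ tends to infinity in both directions, so it attains its minimum at a breakpoint. Hence every line costs at least as much as some line through a given point, and $(*)$ follows.

In the Euclidean case we can afford to settle the points one at a time.

LEMMA 1. *For the Euclidean metric, a cheapest line through a prescribed point can be found, together with the square of its cost, in $O(n\log n)$ time.*

*Proof.* Take the prescribed point as the origin and ignore the given points located there. If none remain, any line through the origin will do. Otherwise let $v_1,\dots,v_m$ be the remaining vectors $\pm w_iP_i$, with signs and numbering chosen so that their polar angles satisfy $0\le\theta_1\le\dots\le\theta_m<\pi$. The line through the origin at angle $\theta$ costs

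$$\sum_{i=1}^m \|v_i\|\,|\sin(\theta_i-\theta)|.$$

This function has period $\pi$. Put $\theta_{m+1}=\theta_1+\pi$. Since $|\sin|$ is concave between consecutive zeros, every term is concave on each interval $[\theta_k,\theta_{k+1}]$. The minimum is therefore attained at some $\theta_k$ with $1\le k\le m$.

Now $\sin(\theta_i-\theta_k)$ is nonnegative for $i>k$ and nonpositive for $i\le k$. Writing $V_k=v_1+\dots+v_k$, we see that the cost at $\theta_k$ is

$$\det(v_k,\;V_m-2V_k)\,/\,\|v_k\|.$$

After sorting, the squares of these $m$ costs are computed in $O(n)$ time. The angles themselves are not needed, because $\theta_i<\theta_j$ exactly when $\det(v_i,v_j)>0$. ∎

Applying Lemma 1 at each given point settles them all in $O(n^2\log n)$ time. By $(*)$, this proves the Euclidean part of the theorem.

**3. The rectilinear problem.** The $l_1$-distance from $P_i$ to the line $\alpha x+\beta y=\gamma$ is $|\alpha x_i+\beta y_i-\gamma|/\max(|\alpha|,|\beta|)$. With $S=\sum_i w_i|\alpha x_i+\beta y_i-\gamma|$, the cost of the line is thus the smaller of $S/|\alpha|$ and $S/|\beta|$, where a fraction with zero denominator is omitted. We may minimize these two quantities separately and take the better result. They differ only by an exchange of the coordinates, so it suffices to minimize

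$$f(a,b)=\sum_{i=1}^n w_i\,|y_i-ax_i-b|.$$

From now on a line means a nonvertical line $y=ax+b$, and its cost is $f(a,b)$. Observation $(*)$ holds for this cost with the same proof.

We first show that one weighted median yields a line that is as cheap as any in a whole closed half-plane of pairs $(a,b)$. The statement is phrased so that either the slope or the intercept can play the role of $s$.

LEMMA 2. *Let $F=\sum_{i=1}^n|e_i|$, where $e_i(s,t)=p_is+q_it+r_i$. Given $s_0$, one can find in $O(n\log n)$ time a number $t_0$ and a sign $\sigma\in\{1,-1\}$ such that*

$$F(s,t)\ge F(s_0,t_0)\qquad\text{whenever } \sigma s\ge\sigma s_0 .$$

*Proof.* Replacing $e_i$ by $-e_i$ where necessary, assume that all $q_i\ge0$. For each $i$ with $q_i>0$, give the weight $q_i$ to the root $t$ of $e_i(s_0,t)=0$. Sort these roots and let $t_0$ be a weighted median, so that at most half of the weight lies strictly on either side of it. If all $q_i$ vanish, let $t_0=0$.

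Let $Q^+$, $Q^-$, $Q^0$ be the sums of the $q_i$ over the indices for which $e_i(s_0,t_0)$ is positive, negative and zero, respectively. Neither $Q^+$ nor $Q^-$ exceeds half of $Q^++Q^-+Q^0$, so $|Q^+-Q^-|\le Q^0$. Choose $u\in[-1,1]$ with $Q^+-Q^-+uQ^0=0$, and put $u_i=1,-1,u$ in the three respective cases.

The affine function $\sum_i u_ie_i$ is nowhere greater than $F$, agrees with $F$ at $(s_0,t_0)$, and does not depend on $t$. Thus for all $s$ and $t$,

$$F(s,t)\ge F(s_0,t_0)+(s-s_0)\sum_i u_ip_i .$$

Take $\sigma=1$ if the last sum is nonnegative, and $\sigma=-1$ otherwise. ∎

LEMMA 3. *For any nonempty subset $U$ of the given points, one can find in $O(n\log n)$ time two lines, together with at least $|U|/8$ points of $U$ that they settle.*

*Proof.* Sort $U$ by abscissa, and translate the coordinates so that $0$ is a median abscissa. Pair the first point with the last, the second with the next to last, and so on. The middle point, if there is one, forms a group by itself, and a pair lying on the $y$-axis is split into two singletons. This gives at least $|U|/2$ disjoint groups. Each group has a member with $x\le0$ and a member with $x\ge0$, possibly the same one. Group $j$ lies on a line $y=a_jx+b_j$, which we take to be horizontal for a singleton. Now proceed as follows.

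1. Let $\bar a$ be a median of the slopes $a_j$. Lemma 2, applied to $f$, gives a line $L_1$ and a sign $\sigma$ such that no line with $\sigma a\ge\sigma\bar a$ is cheaper than $L_1$. Keep only the groups with $\sigma a_j\ge\sigma\bar a$.
2. Let $\bar b$ be a median of the intercepts $b_j$ of the remaining groups. Lemma 2 gives a line $L_2$ and a sign $\tau$ such that no line with $\tau b\ge\tau\bar b$ is cheaper than $L_2$. Of the remaining groups, keep only those with $\tau b_j\ge\tau\bar b$.
3. In each group still remaining, mark a point with $\sigma\tau x\ge0$.

This takes $O(n\log n)$ time. Steps 1 and 2 each keep at least half of the groups, so at least $|U|/8$ points are marked.

A line $(a,b)$ that is cheaper than both $L_1$ and $L_2$ must belong to the open quadrant

$$R=\{(a,b):\ \sigma a<\sigma\bar a,\ \ \tau b<\tau\bar b\}.$$

Let $(a,b)\in R$, and let $(x,y)$ be a marked point, belonging to group $j$. Then $\sigma(a_j-a)>0$ and $\tau(b_j-b)>0$. Since $y=a_jx+b_j$,

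$$\tau(y-ax-b)=\sigma(a_j-a)\cdot\sigma\tau x+\tau(b_j-b)>0. \tag{1}$$

So no line through a marked point is cheaper than both $L_1$ and $L_2$. ∎

To minimize $f$, start with $U$ equal to the set of all given points. While $U$ is nonempty, apply Lemma 3, add the two lines (in the original coordinates) to the list, and delete the marked points from $U$. Throughout, $f$ remains the sum over all $n$ points. Each round multiplies $|U|$ by at most $7/8$, so after $O(\log n)$ rounds every given point is settled. Evaluate $f$ at the $O(\log n)$ listed lines and return the cheapest, which is optimal by $(*)$. The total time is $O(n\log^2n)$, and the theorem is proved.

*Remark.* Although the theorem does not require it, Lemma 3 also leads to the linear bound of [3], [13]. By [1], the $k$th smallest of $n$ numbers can be found in $O(n)$ time, and repeated halving then finds a weighted median in $O(n)$ time. The pairing needs only a division of $U$ into a left and a right half, so Lemma 3 can be carried out in linear time.

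For $n>16$, apply it to all the points, and let $c$ be the smaller of the costs of $L_1$ and $L_2$. Replace the marked points by their weighted centroid, carrying their total weight. The new cost function $g$ satisfies $g\le f$ by the triangle inequality, and $g=f$ on the closure of $R$ by (1). Compute a minimizer $z$ of $g$ recursively. Suppose that neither $L_1$ nor $L_2$ minimizes $f$, so that $f(z')<c$ for some $z'\in R$. By convexity, $g<c$ on the segment from $z'$ to $z$, whereas $g=f\ge c$ on the boundary of $R$. Hence $z\in R$, and $f(z)=g(z)\le\min f$. Thus one of $L_1,L_2,z$ is optimal. The recursive instance has at most $7n/8+1<15n/16$ points, and instances with $n\le16$ are solved as above, so the total time is $O(n)$.

We close by comparing this proof with earlier ones. No novelty is claimed for the Euclidean part. Optimal lines through two given points appear in [7], [8], and rotation about a fixed point is a familiar method; see the surveys [4], [5]. Sorting separately around each point avoids the global sweep of [7], in which a weighted median is maintained across all the critical slopes. A faster algorithm, taking $O(n^2)$ time, is given in [12].

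The ingredients of the rectilinear part also have precedents. The numbers $u_i$ in Lemma 2 are the usual dual multipliers of the linear programming formulation (cf. [11]), and retaining the best trial solution is standard in cutting-plane methods. The pairing and the two medians in Lemma 3 are the planar search step of [2], [6], written for points instead of their dual lines. The closest earlier proofs are accordingly those of [3], [12], [13], which apply multidimensional search to this problem.

The simplification lies in what the search is asked to do. In prune-and-search, each query must decide whether an optimum lies on a test line and, if not, on which side. Terms whose signs have become known are then absorbed into a reduced problem, which must be shown to determine the original optimum and must eventually be solved. Our proof of the theorem needs none of these steps:

- A query need not notice that it has reached an optimum, since its line is on the list in any case. One supporting affine function therefore suffices, even at a breakpoint, where [7] computes both one-sided derivatives by further weighted selections.
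- The side on which a deleted point lies is forgotten. There is no reduced objective or feasible region to maintain, and the only state is $U$ and the list.
- There is no final subproblem. The loop stops when $U$ is empty, and $(*)$ gives both the existence of an optimum and the optimality of the answer.

Nor does the proof use the parametric search, parallel sorting or linear-time selection of [7].

Two more recent methods also avoid parallel sorting, but do not yield the rectilinear bound of the theorem. Shetiya, Hasan, Asudeh and Das [9] obtain $O(n\log^2n)$ time in expectation, by sampling critical slopes at random. Volz, Storath and Weinmann [10], who find the algorithms of [7] and [12] difficult to implement, give a cutting-plane method for the unweighted problem. Their worst-case bound for its main phase is $O(n^{4/3})$ steps of linear time each.
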